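\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\rl}{\rho_{\rm l}}
\newcommand{\rt}{\rho_{\rm t}}
\newcommand{\MA}{\bar\Delta^{\rm p}}

\begin{document}

\title{Exact Mean Age of Information in Partial Offloading Mobile Edge Computing Networks with Exponential Fork--Join Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In partial offloading mobile edge computing (MEC) networks, a task refreshes the age of information (AoI) only when both its local and its offloaded parts are finished. The existing expression for the mean AoI (MAoI) treats the two branches as independent queues with thinned arrivals. This work derives the exact MAoI of the synchronised system at every stable load. We assume Poisson task generation, first-come-first-served exponential servers, and edge service times independent of the other service times. The two parts of a task may have proportional or independent sizes. The MAoI is a limit of explicit finite matrix expressions with a proved geometric error bound, and no rational function of the rates equals it throughout the stability region. A closed form follows when transmission is instantaneous. We also prove that the relative MAoI reductions over rate-optimised local and remote computing sum to at most 100\%. The previously reported pair of 51\% and 61\% is therefore unattainable in the synchronised system.
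\end{abstract}

\section{Introduction}
Monitoring and control applications need recent computing results. Their freshness is measured by the age of information (AoI), the time elapsed since the newest completed task was generated \cite{kaul}. In mobile edge computing (MEC), a user equipment (UE) can lower the AoI by sending part of each task to a base station (BS) while processing the remainder itself. Choosing the computing offloading ratio (COR) and the task generation rate (TGR) then requires a reliable expression for the mean AoI (MAoI).

Several works analysed the MAoI under partial offloading. In \cite{kuang,tang}, local computing, transmission and edge computing are successive stages. Dong \emph{et al.} \cite{dong} studied data-partitioned tasks in large-scale networks. There, a local queue runs in parallel with a transmitter--edge tandem, and a task is complete when both branches have finished it. Theorem~1 of \cite{dong} expresses the MAoI as a rational function of the rates. However, its derivation treats the system times of the two branches as independent. It also thins the arrival rate of each branch, although every task visits both and the service times have already been scaled by the offloading ratio. The synchronised system is thus not solved by that theorem.

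Other works considered parallel queues outside MEC. Random routing between two M/M/1 queues was studied in \cite{bhati}. Recently, \cite{rossi} gave exact MAoI analyses of routing and of duplication, where one delivered copy suffices. Work \cite{chiariotti} derived peak AoI distributions for fork--join systems with periodic arrivals and one queue per branch. In queueing theory, Flatto and Hahn \cite{fh} solved the two-server exponential fork--join queue, and Nelson and Tantawi \cite{nt} obtained its mean delay for equal rates. Parallel queues with ordered service times were solved in \cite{badila}. To our knowledge, the exact MAoI is not known when one branch of the fork--join system is a tandem. Our motivations are as follows:
\begin{enumerate}
\item The dependence between the two branches is missing from the existing MAoI analysis.
\item The gains attributed to partial offloading have not been examined in the synchronised system.
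\end{enumerate}

Under the assumptions of Section~\ref{sec2}, our contributions are as follows:
\begin{enumerate}
\item We derive the exact MAoI for every stable COR and TGR, both for proportional parts (Theorem~\ref{thm1}) and for independent parts (Theorem~\ref{thm2}). In general, the result is a limit of finite matrix expressions with explicit entries and a geometric error bound. For proportional parts, we reduce the three-dimensional problem to a linear system with one index, which also gives the AoI distribution whenever the local branch can finish last.
\item For instantaneous transmission, we obtain a closed form. It shows that no rational expression, including that of \cite[Theorem~1]{dong}, is exact for all stable rates.
\item We prove that the MAoI is jointly convex in the COR and the mean generation interval, and we bound the gain of partial offloading.
\end{enumerate}

The proofs use two existing ideas. One is Bene\v{s}'s decomposition of a backlog at past idle instants \cite{benes}, which we apply to a fluid queue of the type studied in \cite{vn}. The other is the determinantal transition law of exponential tandems \cite{rs,dw}. The main new steps are a boundary identity for the MAoI (Lemma~\ref{lem2}) and a determinant that also records the transmitter's busy time (Lemma~\ref{lem3}).

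Section~\ref{sec2} describes the model and Section~\ref{sec3} derives the MAoI. Section~\ref{sec4} checks the results and analyses the COR and TGR. Section~\ref{sec5} concludes.

\section{System Model}\label{sec2}
\subsection{Network Model}
We use the network of \cite{dong}, fix one UE and omit its indices. As in that work, the UE transmits at the average rate $B\log_2(1+\tau)\Theta$. Here $B$ is its bandwidth, $\tau$ is the signal-to-interference threshold, and $\Theta>0$ is the successful transmission probability. The spatial model enters only through the constant $\Theta$.

A task has mean size $L$, and each bit needs $C$ CPU cycles. With computing frequencies $f_{\rm l}$ at the UE and $f_{\rm e}$ at its dedicated edge server, the mean local, transmission and edge times of a whole task are
\[
G=\frac{CL}{f_{\rm l}},\qquad K=\frac{L}{B\log_2(1+\tau)\Theta},\qquad H=\frac{CL}{f_{\rm e}}.
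\]

\subsection{Computing Offloading Model}
Tasks are generated by a Poisson process of rate $\xi$, and every task is split with COR $\beta\in(0,1)$. Task $n$ needs the times
\[
(1-\beta)GX_n,\qquad \beta KX_n',\qquad \beta HY_n
\]
at the local processor, the transmitter and the edge server. All queues are first-come-first-served (FCFS) with infinite buffers. The triples $(X_n,X_n',Y_n)$ are i.i.d., are independent of the generation times, and have unit exponential marginals.

We take $Y_n$ independent of $(X_n,X_n')$, which makes the remote branch the M/M/1 tandem used in \cite{dong}. The description of the two parts in \cite{dong} admits two readings, and we treat both.
\subsubsection{Proportional Partition} The parts are fixed fractions of one exponential task size, so $X_n'=X_n$.
\subsubsection{Independent Partition} $X_n$ and $X_n'$ are independent.

\smallskip
Except in Section~\ref{secopt}, time is measured in units of $\beta H$. The edge rate is then $1$, and the local and transmitter rates are
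\[
\mu=\frac{\beta H}{(1-\beta)G},\qquad \nu=\frac HK .
\]
We always assume stability, $\xi<\min\{1,\mu,\nu\}$, and write
\[
\rl=\xi/\mu,\quad \rt=\xi/\nu,\quad \kappa=\nu/\mu,\quad w=1+\mu,\quad y=\kappa w,\quad \eta=y-1 .
\]

The system is stationary. Let $N_{\rm l},N_{\rm t},N_{\rm e}$ be the three queue lengths. The pair $J=(N_{\rm t},N_{\rm e})$ is a Jackson network with stationary law
\[
\pi(s)=(1-\rt)(1-\xi)\rt^{s_1}\xi^{s_2},\qquad s=(s_1,s_2),
\]
and we put $\pi_j=\pi(0,j)$. Let $\Lambda$ and $W$ be the workloads of the local processor and the transmitter. Let $V\ge W$ be the time until all tasks generated so far have left the edge server.

\subsection{Investigated Performance Metrics}
A task is complete when both parts are finished. The AoI $\Delta(t)$ is $t$ minus the generation time of the newest complete task. The MAoI is
\[
\MA=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\dd t .
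\]
By ergodicity, it is the mean of the stationary AoI $\Delta$.

\section{Performance Analysis}\label{sec3}
We first reduce the MAoI to expectations over states with an idle transmitter. We then compute the required probabilities and combine the two results.

\subsection{Boundary Representation}
The first lemma is a standard property of FCFS systems; see, e.g., \cite{champati}. We write $a\vee b=\max\{a,b\}$.

\begin{lemma}\label{lem1}
Let $A$ be exponential with rate $\xi$ and let $(X,X',Y)$ be a new service triple, independent of each other and of $(\Lambda,W,V)$. Then $\Delta$ has the distribution of
\begin{equation}\label{rep}
\max\big\{(\Lambda\vee A)+X/\mu,\ \big[V\vee\big((W\vee A)+X'/\nu\big)\big]+Y\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Tasks are completed in order. Hence $\Delta(x)\le x$ exactly when the first task generated after time $0$ is complete by time $x$. Its completion time is \eqref{rep}.
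\end{proof}

Under the proportional partition with $\kappa\ge1$, the supremum formula for workloads gives $Z:=\Lambda-\kappa W\ge0$. In particular, an idle local processor implies an idle transmitter. Define
\[
p_j=\Pp(\Lambda=0,\ N_{\rm e}=j),\qquad\text{so that}\quad p_j\le\pi_j,\quad \sum_jp_j=1-\rl .
\]

\begin{lemma}\label{lem2}
Under the proportional partition with $\kappa\ge1$,
\begin{equation}\label{bdry}
\MA=\frac1{\mu-\xi}+\frac y\eta\,\E\big[e^{-\Lambda}y^{-N_{\rm e}};W=0\big]+\sum_{j\ge0}p_ja_j ,
\end{equation}
where
\[
a_j=\frac1\xi\Big(\one_{j=0}+\sum_{k=1}^jk\mu^{k-j}\Big)+\frac{w^{-j}}{\mu}-\frac{\kappa y^{-j}}{\eta}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{Idle Probabilities}
Let $e_n(t)=t^n/n!$ for $n\ge0$, let $e_n=0$ for $n<0$, and put $\bar e_n=\sum_{k\ge n}e_k$. For a fixed $i\ge0$, define the row vectors
\[
\br_n(t)=\big(e_n(t),\ e_{n-1}(t),\ \bar e_{n+i+1}(t)\big).
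\]

\begin{lemma}\label{lem3}
Start $J$ at $(0,i)$, and let $b(t)$ be the busy time of the transmitter in $[0,t]$. Let $n\ge1$, $n_1=n-s_1\ge0$ and $n_2=n_1-s_2\ge-i$. On the event that $n$ tasks arrive in $[0,t]$ and $J(t)=s$, the density of $b(t)$ at $u\in(0,t)$ is
\begin{equation}\label{kernel}
k^{(n)}_{is}(t,u)=\xi^n\nu^{n_1}e^{-(\xi+1)t-\nu u}
\det\begin{pmatrix}\br_{n_1}(t)\\ \br_n(u)\\ \br_{n_2-1}(t)-\br_{n_2}(t)\end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Let $k_{is}$ be the sum of \eqref{kernel} over the admissible $n$, and write $k_{ij}$ when $s=(0,j)$. For $\kappa>1$, define
\begin{equation}\label{M}
M_{ij}=\one_{i=j}+\int_0^\infty k_{ij}(\kappa u,u)\dd u,\qquad
\Omega=\{(t,u):0<u<t<\kappa u\}.
\end{equation}
We call a matrix a \emph{Green matrix} if its entries are finite and its $(i,j)$ entry is the expected number of visits to state $j$ of a Markov process started at state $i$. For a continuous-time chain, we also allow a constant multiple of the expected occupation time.

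\begin{lemma}\label{lem4}
Under the proportional partition with $\kappa>1$, every measurable $\phi\ge0$ satisfies
\begin{equation}\label{benes}
\int_0^\infty\phi(z)\Pp(Z>z,J=s)\dd z=\sum_ip_i\iint_\Omega\phi(\kappa u-t)k_{is}(t,u)\dd t\dd u .
\end{equation}
Moreover, $M$ is a Green matrix and $\pi_j=\sum_ip_iM_{ij}$ for all $j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The usual censoring argument for Markov chains allows such a system to be truncated.

\begin{lemma}\label{lem5}
Let $M$ be a Green matrix, let $p\ge0$ be summable, and let $\pi=pM$. For every finite index set $S$, the principal submatrix $M_S$ is invertible, and
\[
\pi_SM_S^{-1}=p_S+\sum_{i\notin S}p_i\theta_i ,
\]
where each $\theta_i$ is a sub-probability row vector on $S$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the transition matrix of successive visits to $S$. Then $M_S$ is $\sum_n\Pi^n=(I-\Pi)^{-1}$ times a positive diagonal matrix. For $i\notin S$, let $\theta_i$ be the law of the first state visited in $S$. The strong Markov property gives $(M_{ij})_{j\in S}=\theta_iM_S$. Substitute this into $\pi=pM$.
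\end{proof}

\subsection{Age of Information Analysis}
\begin{theorem}\label{thm1}
Consider the proportional partition at any stable load.
\begin{enumerate}
\item[(a)] If $\beta\ge G/(G+K)$, that is, $\kappa\le1$, then
\begin{equation}\label{tandem}
\MA=\frac1{\nu-\xi}+\frac1{1-\xi}+\pi_0\Big[\frac1\xi+\frac{(1+\nu)^2}{\nu(1+\nu-\xi)}\Big].
\end{equation}
\item[(b)] If $\beta<G/(G+K)$, define $M$ by \eqref{M} and put
\[
v_i=a_i-\frac y\eta\,m_i,\qquad m_i=\sum_{j\ge0}y^{-j}\iint_\Omega e^{t-\kappa u}k_{ij}(t,u)\dd t\dd u .
\]
For every $N\ge0$, with $S=\{0,\dots,N\}$ and $\rho=\max\{\xi,\rl\}<1$,
\begin{equation}\label{main}
\MA=\frac1{\mu-\xi}+\frac{y^2\pi_0}{\eta(y-\xi)}+\pi_SM_S^{-1}v_S+\varepsilon_N,
\qquad |\varepsilon_N|\le\frac{8(N+1)^2\rho^N}{(1-\rho)^4}.
\end{equation}
In particular, letting $N\to\infty$ gives the exact MAoI.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
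\end{proof}

In case (a), the local branch never finishes last, and \eqref{tandem} is the known tandem formula \cite{kam}, \cite[Corollary~2]{dong}. Case (b) is the new one, and Corollary~\ref{cor3} shows that it contains every optimal COR. Its integrals are elementary: each $k^{(n)}_{ij}$ is an exponential polynomial, so it contributes a rational function of the rates to $M_{ij}$ and $m_i$.

The same matrix gives the AoI distribution. Let $F_x(z,s)$ be the probability that \eqref{rep} exceeds $x$ when $(W,V)$ are the clearing times of the tandem started in state $s$ and $\Lambda=z+\kappa W$. It involves only finitely many exponential variables.

\begin{corollary}\label{cor1}
In case (b) of Theorem~\ref{thm1}, put $v_i(x)=\sum_s\iint_\Omega\partial_zF_x(\kappa u-t,s)k_{is}(t,u)\dd t\dd u$. For all $x\ge0$,
\[
\Big|\Pp(\Delta>x)-\sum_s\pi(s)F_x(0,s)-\pi_SM_S^{-1}v_S(x)\Big|\le\frac{\rl\,\xi^{N+1}}{(1-\rl)^2}.
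\]
\end{corollary}
\begin{proof}
By Appendix~\ref{appC}, $Z$ is a function of the past of the Markov chain $J$. Hence $\Pp(\Delta>x)=\E F_x(Z,J)$. The density of $X/\mu$ is at most $\mu$, so $F_x$ is nondecreasing and $\mu$-Lipschitz in $z$. By \eqref{benes},
\[
\Pp(\Delta>x)=\sum_s\pi(s)F_x(0,s)+\sum_ip_iv_i(x).
\]
The sum $\sum_sk_{is}$ does not depend on $i$. Thus \eqref{benes} with $\phi=1$ gives $0\le v_i(x)\le\mu\E Z/(1-\rl)\le\rl/(1-\rl)^2$. Apply Lemma~\ref{lem5} and $\sum_{i>N}p_i\le\xi^{N+1}$.
\end{proof}

Under the independent partition, the transmitter may be busy while the local processor is idle, so the matrix is indexed by all states of $J$. For states $s,s'$ and an integer $a\ge0$, put
\[
(o_0,o_1,o_2)=(0,-s_1,-s_1-s_2),\qquad (n_0,n_1,n_2)=(a,\ a-s_1',\ a-s_1'-s_2').
\]
Let $P_0=1$, $P_1=z-\nu$ and $P_2=(z-\nu)(z-1)$. With a contour enclosing $0$, $1$ and $\nu$, define
\begin{align}
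q_t(a;s,s')&=e^{-(\xi+\nu+1)t}\xi^a\nu^{n_1-o_1}
\det\Big[\frac1{2\pi\mathrm i}\oint e^{tz}z^{o_k-n_l-1}\frac{P_l(z)}{P_k(z)}\dd z\Big]_{k,l=0}^2,\label{q}\\
\Gamma^{(r)}_{ss'}&=\mu\sum_{a\ge r}\int_0^\infty e^{-\mu t}e_{a-r}(\mu t)\,q_t(a;s,s')\dd t,\qquad r\ge0.\nonumber
\end{align}
Let $\mathcal S$ be the generator of $(N_{\rm l},J)$ with arrivals switched off. Define $c$ and $d$ by
\begin{equation}\label{rec}
c=0\ \text{at the empty state},\qquad -\mathcal Sc=1\ \text{elsewhere},\qquad
(\xi-\mathcal S)d(r,s)=1+\xi\,c\big(r+1,s+(1,0)\big).
\end{equation}
These are finite recursions, because each service completion lowers $r+2s_1+s_2$.

\begin{theorem}\label{thm2}
Consider the independent partition at any stable load. Put
\[
\tilde v_s=\sum_{r\ge1}\sum_{s'}\Gamma^{(r)}_{ss'}\big(d(r,s')-d(r-1,s')\big).
\]
For every $N\ge0$, with $S=\{0,\dots,N\}^2$,
\[
\MA=\sum_s\pi(s)d(0,s)+\pi_S\big(\Gamma^{(0)}_S\big)^{-1}\tilde v_S+\tilde\varepsilon_N,\qquad
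|\tilde\varepsilon_N|\le\frac{\rl(\rt^{N+1}+\xi^{N+1})}{\mu(1-\rl)^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appE}.
\end{proof}

With instantaneous transmission, both partitions reduce to the two-server fork--join queue. Its boundary functions $P(z)=\E[z^{N_{\rm e}};N_{\rm l}=0]$ and $\tilde P(z)=\E[z^{N_{\rm l}};N_{\rm e}=0]$ are given explicitly in \cite{fh}. For $\mu=1$, both equal $(1-\xi)^{3/2}(1-\xi z)^{-1/2}$ \cite{fh,nt}.

\begin{corollary}\label{cor2}
Fix $\xi$ and $\mu$, and let $\nu\to\infty$. Under either partition, $\MA$ converges to the MAoI of the two-server queue, which is
\begin{equation}\label{two}
\frac1{\mu-\xi}+\tilde P\Big(\frac\mu w\Big)+\frac1\mu P\Big(\frac1w\Big)+\Big(\frac1\xi-\frac1w\Big)P(0)+\frac1\xi\,(zP)[1,1,1/\mu].
\end{equation}
The last factor is the second divided difference of $zP(z)$. For $\mu=1$, this equals
\begin{equation}\label{sym}
\frac{12-\xi}{8(1-\xi)}+(1-\xi)^{3/2}\Big(\frac1\xi-\frac12+\frac2{\sqrt{1-\xi/2}}\Big).
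\end{equation}
Consequently, under either partition, no rational function of $(\xi,\mu,\nu)$ equals $\MA$ throughout the stability region.
\end{corollary}
\begin{proof}
Use the same generation times and triples for all $\nu$. Then $\Lambda$ is fixed, $W\downarrow0$, and $V$ decreases to the edge workload $V_\infty$ of the two-server queue. Dominated convergence in \eqref{rep} gives the convergence of $\MA$.

Since $\Pp(V=0)=\pi_0\to\Pp(V_\infty=0)$, both $\one_{V=0}$ and $e^{-\eta V}$ tend almost surely to $\one_{V_\infty=0}$. Also, $y/\eta\to1$ and $\kappa/\eta\to1/w$. Passing to the limit in \eqref{work}, the workload form of Lemma~\ref{lem2}, gives \eqref{two}. Here we use $\sum_{k=1}^jk\mu^{k-j}=z^{j+1}[1,1,1/\mu]$.

For $\mu=1$, the divided difference is $P'(1)+P''(1)/2=\xi(4-\xi)/(8(1-\xi))$, which gives \eqref{sym}. Finally, a finite limit of a rational function as $\nu\to\infty$ is rational in $\xi$, whereas \eqref{sym} has a branch point at $\xi=1$.
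\end{proof}

\section{Validation and Analysis}\label{sec4}
\subsection{Validation}
We report no simulations, but give an analytical check of Theorem~\ref{thm1}(b). Take $\mu=1$, $\nu=2$ and $\xi\to0$. From \eqref{kernel}, to leading order,
\[
M_{00}-1\sim\frac\xi6,\quad M_{01}\sim\frac\xi3,\quad M_{12}\sim\frac\xi8,\quad M_{02}\sim\frac{13\xi^2}{36},\quad m_0\sim\frac\xi{12}.
\]
The system $\pi=pM$ gives $1-p_0\sim5\xi/3$, $p_1\sim2\xi/3$ and $p_2\sim5\xi^2/9$. Using $\sum_jp_j=1-\xi$ in \eqref{bdry}, we obtain
\[
\MA=\frac1\xi+\frac53+\Big(1-\frac{16}9+\frac{10}9-\frac59+\frac29\Big)\xi+o(\xi)=\frac1\xi+\frac53+o(\xi).
\]
This agrees with Lemma~\ref{lem1}. An isolated task takes $\E\max\{X,X/2+Y\}=5/3$ on average. No term of order $\xi$ should appear, because the generation interval containing time $0$ has density $\xi^2te^{-\xi t}$.

\subsection{Analysis}\label{secopt}
We return to physical time units. Let $\bar\Delta^{\rm l}_*$ and $\bar\Delta^{\rm r}_*$ be the MAoIs of local computing ($\beta=0$) and remote computing ($\beta=1$), each minimised over its own TGR.

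\begin{corollary}\label{cor3}
\begin{enumerate}
\item[(a)] Under either partition, $\MA$ is jointly convex in $(\beta,1/\xi)$ on the stability region.
\item[(b)] Under the proportional partition, for any fixed TGR, every optimal COR is less than $G/(G+K)$.
\item[(c)] Under either partition, every stable pair $(\beta,\xi)$ satisfies
\begin{equation}\label{gain}
\Big(1-\frac{\MA}{\bar\Delta^{\rm l}_*}\Big)+\Big(1-\frac{\MA}{\bar\Delta^{\rm r}_*}\Big)\le1 .
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
Write the generation times as $t_k/\xi$, where $(t_k)$ is a unit-rate Poisson process with $t_0\le0<t_1$. By Lemma~\ref{lem1} and the FCFS recursions, $\MA=\E[C_{\rm l}\vee C_{\rm r}]$, where
\[
C_{\rm l}=\sup_{k\le1}\Big\{\frac{t_k}\xi+(1-\beta)G\sum_{n=k}^1X_n\Big\},\qquad
C_{\rm r}=\sup_{k\le j\le1}\Big\{\frac{t_k}\xi+\beta K\sum_{n=k}^jX_n'+\beta H\sum_{n=j}^1Y_n\Big\}.
\]
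Both are suprema of affine functions of $(\beta,1/\xi)$, and the stability constraints are linear in these variables. This proves (a).

Put $\beta_0=G/(G+K)$. If $\beta_0$ is unstable, so is every larger COR. Otherwise, $C_{\rm r}>C_{\rm l}$ almost surely at $\beta_0$, so the left derivative of $C_{\rm l}\vee C_{\rm r}$ there is at least $HY_1$. By monotone convergence of the difference quotients, $\MA$ has a positive left derivative at $\beta_0$. Convexity gives (b).

The variable $C_{\rm l}/(1-\beta)$ is distributed as the AoI of local computing at TGR $(1-\beta)\xi$. Thus $\MA\ge(1-\beta)\bar\Delta^{\rm l}_*$. Likewise, $\MA\ge\beta\bar\Delta^{\rm r}_*$. These two bounds give (c).
\end{proof}

By part (a), every local minimum over the COR and TGR is global. Section~IV of \cite{dong} reports reductions of 51\% and 61\% against the rate-optimised local and remote schemes with 25 UEs. Their sum violates \eqref{gain}, so they cannot both hold when every task is split.

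\section{Conclusion}\label{sec5}
We have derived the exact MAoI of synchronised partial offloading with Poisson generation and exponential FCFS servers, for proportional and for independent parts. The general formulas are geometrically convergent matrix expressions, and they cannot be replaced by a rational expression valid at all stable rates. Edge service times that depend on the task size, and transmission rates that depend on the traffic of other UEs, are not covered and remain for future work.

\appendices
\section{Proof of Lemma \ref{lem2}}\label{appA}
Put $U=V-\Lambda$ and $D=V-W$, so that $U^+\le D$. Without arrivals, each coordinate $x$ of $(\Lambda,W,V)$ becomes $(x-t)^+$ after time $t$. For a function $\Psi$ of the state, let $\cD\Psi$ be its right derivative along this flow, and let $\cR\Psi$ be its integral along the flow against $e^{-\xi t}\dd t$. The effect of an arrival is
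\[
\cJ\Psi(\Lambda,W,V)=\E_{X,Y}\Psi\big(\Lambda+X/\mu,\ W+X/\nu,\ [V\vee(W+X/\nu)]+Y\big).
\]
Suppose that $\Psi$ is absolutely continuous along the flow and that $\Psi$, $\cD\Psi$ and $\cJ|\Psi|$ are integrable. Its mean change over a unit interval is zero by stationarity, so
\begin{equation}\label{bar}
\E[(\xi-\cD)\Psi]=\xi\,\E[\cJ\Psi].
\end{equation}

The first entry of \eqref{rep} is the AoI of an M/M/1 queue, whose mean is $1/\xi+1/\mu+\rl^2/(\mu-\xi)$ \cite{kaul}. The maximum exceeds this entry by the value of $U^+$ just after the arrival at time $A$. Put $h=\cJ(U^+)$. Since $\xi\cR h=h+\cR\cD h$,
\begin{equation}\label{split}
\MA=\frac1{\mu-\xi}+(1-\rl)\Big(\frac1\xi+\frac1\mu\Big)+\E h+\E[\cR\cD h].
\end{equation}
We evaluate the last two terms by choosing suitable functions in \eqref{bar}.

\emph{Step 1: inverting an arrival.} For $c>0$, let $L_c=(1-\partial_u)(c+\partial_u)$. Let $\phi\in C^2[0,\infty)$ satisfy $\phi'(0)=0$, with $\phi,\phi',\phi''=O(e^{\gamma u})$ for some $\gamma<1$. Integration by parts gives $\E L_c\phi(v+Y)=c\phi(v)+\phi'(v)$ for $v\ge0$. Hence
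\begin{equation}\label{inv}
\int_0^\infty e^{-cx}\,\E L_c\phi\big((u-x)^++Y\big)\dd x=\phi(u),
\end{equation}
because the integrand is $-\partial_x[e^{-cx}\phi((u-x)^+)]$.

Suppose also that $\phi''(0)=0$. Then $L_c\phi(0)=c\phi(0)=\E L_c\phi(Y)$. By memorylessness, $\E L_c\phi((v+Y)^+)=\E L_c\phi(v^++Y)$ for every real $v$. After an arrival, $U$ becomes $v+Y$, where $v^+=(U^+-X/\mu)^+$ because $W+X/\nu\le\Lambda+X/\mu$. Thus \eqref{inv} gives, for $\alpha\ge0$,
\begin{equation}\label{inv2}
\cJ\big[e^{-\alpha\Lambda}L_{\mu+\alpha}\phi(U^+)\big]=\mu e^{-\alpha\Lambda}\phi(U^+).
\end{equation}

\emph{Step 2: the term $\E h$.} Let
\[
\sigma(u)=\mu\int_0^uve^{(1-\mu)(u-v)}\dd v,\qquad \Sigma(u)=\int_0^u\sigma(v)\dd v .
\]
Then $\Sigma'(0)=\Sigma''(0)=0$ and $L_\mu\Sigma=\mu(\Sigma-u)$. Equation \eqref{inv2} with $\alpha=0$ gives $\cJ[\Sigma(U^+)]-\Sigma(U^+)=h$.

The variable $D$ is at most the edge sojourn time of the most recently generated task, which is exponential with rate $1-\xi$. Since $(1-\mu)^+<1-\xi$, the function $\Sigma(U^+)$ meets the conditions of \eqref{bar}. Along the flow, $U^+$ changes only when $\Lambda=0$. Therefore
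\begin{equation}\label{Eh}
\E h=\frac1\xi\,\E[\sigma(V);\Lambda=0].
\end{equation}

\emph{Step 3: computing $\cR\cD h$.} Let $h_1(u)=\E(u-X/\mu+Y)^+$. Then $h_1(u)=\mu e^u/w$ for $u\le0$, and $h_1'(u)=1-e^{-\mu u}/w$ for $u\ge0$. The difference $h-h_1(U)$ comes from transmission times $x>D$, so
\[
h=h_1(U)+\int_D^\infty\nu e^{-\nu x}\big(e^{U-D-(\kappa-1)x}-e^{U-\kappa x}\big)\dd x
=h_1(U)+\frac{\nu}{y\eta}e^{U-yD}.
\]
This is constant along the flow while $W>0$. Differentiating in the remaining cases and using $\nu/y=\mu/w$ gives
\[
\cD h=\frac\nu\eta F-\one_{\Lambda=0}\,g(V),\qquad
F=\one_{W=0<\Lambda}\,e^{-\Lambda-\eta V},\qquad
g(u)=1-\frac{e^{-\mu u}+\mu e^{-\eta u}}w .
\]
Define
\[
\chi(u)=\int_0^ue^{-\xi t}g(u-t)\dd t,\qquad
\psi(u)=-\frac1{y-\xi}\Big(\frac{\eta e^{(1-\xi)u}}{1-\xi}+e^{-\eta u}\Big).
\]
They satisfy $\chi'+\xi\chi=g$, $\chi(0)=\chi'(0)=\psi'(0)=0$, $\chi''(0)=\nu$ and $\psi''(0)=-\eta$. The $t$-derivative of $e^{(1-\xi)t}\psi((V-t)^+)$ is $-e^{(1-\xi)t-\eta(V-t)^+}$. Hence
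\[
\cR F=e^{-\Lambda}\int_W^\Lambda e^{(1-\xi)t-\eta(V-t)^+}\dd t=f-e^{-\xi\Lambda}\psi(U^+),
\qquad f=e^{-\Lambda+(1-\xi)W}\psi(D).
\]
With $\zeta=-(\nu/\eta)\psi-\chi$, we obtain
\begin{equation}\label{RDh}
\cR\cD h=\frac\nu\eta f+e^{-\xi\Lambda}\zeta(U^+),\qquad \zeta'(0)=\zeta''(0)=0 .
\end{equation}

\emph{Step 4: the test function.} We have $L_ce^{au}=(1-a)(c+a)e^{au}$, and hence $L_{\eta+\xi}\psi=\xi y\psi$. By \eqref{inv},
\[
\cJ f=e^{-\Lambda+(1-\xi)W}\int_0^\infty\nu e^{-(\eta+\xi)x}\,\E\psi\big((D-x)^++Y\big)\dd x=\frac\nu{\xi y}f .
\]
Together with \eqref{inv2} and \eqref{RDh}, this shows that
\[
\Psi=\frac y\eta f+\frac{e^{-\xi\Lambda}}{\xi\mu}L_{\mu+\xi}\zeta(U^+)
\qquad\text{satisfies}\qquad \xi\cJ\Psi=\cR\cD h .
\]
Write $\Psi=(y/\eta)\cR F+e^{-\xi\Lambda}\varphi(U^+)$, where $\varphi=(y/\eta)\psi+L_{\mu+\xi}\zeta/(\xi\mu)$. The terms in $e^{(1-\xi)u}$ cancel. Using $y(w+\xi-y)-\xi w=-(y-w)(y-\xi)$, we find
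\[
\varphi(u)=-\frac{\kappa(y-w)}{\xi\eta}e^{-\eta u}-\frac{L_{\mu+\xi}\chi(u)}{\xi\mu}.
\]
Thus $\Psi$ and $\cD\Psi$ are bounded, and \eqref{bar} applies. Moreover,
\[
L_{\mu+\xi}\chi(0)=-\nu,\qquad
\frac{L_{\mu+\xi}g(u)}{\xi\mu}=\frac1\xi+\frac{1-e^{-\mu u}}\mu-\frac{\kappa(w+\xi-y)}\xi e^{-\eta u}.
\]
Since $\eta-(y-w)=\mu$, it follows that
\[
\xi\varphi(0)=\frac\nu\eta,\qquad
\xi\varphi(u)+\varphi'(u)=-\frac1\xi-\frac{1-e^{-\mu u}}\mu+\frac\nu\eta e^{-\eta u}.
\]
Now $(\xi-\cD)\Psi=(y/\eta)F+\one_{\Lambda=0}\big(\xi\varphi(V)+\one_{V>0}\varphi'(V)\big)$, so \eqref{bar} gives
\[
\E[\cR\cD h]=\frac y\eta\E F+\E\Big[-\frac{\one_{V>0}}\xi-\frac{1-e^{-\mu V}}\mu+\frac\nu\eta e^{-\eta V};\Lambda=0\Big].
\]

\emph{Step 5: conclusion.} Substitute this and \eqref{Eh} into \eqref{split}. Since $\Pp(\Lambda=0)=1-\rl$ and $y-\nu=\kappa$,
\begin{equation}\label{work}
\MA=\frac1{\mu-\xi}+\frac y\eta\E\big[e^{-\Lambda-\eta V};W=0\big]
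+\E\Big[\frac{\sigma(V)+\one_{V=0}}\xi+\frac{e^{-\mu V}}\mu-\frac\kappa\eta e^{-\eta V};\Lambda=0\Big].
\end{equation}
Given $\Lambda$, $W=0$ and $N_{\rm e}=j$, the variable $V$ is a sum $V_j$ of $j$ independent unit exponentials. We have $\E e^{-\mu V_j}=w^{-j}$ and $\E e^{-\eta V_j}=y^{-j}$. For small $z$,
\[
\sum_{j\ge1}z^{j-1}\E\sigma(V_j)=\int_0^\infty e^{-(1-z)u}\sigma(u)\dd u=\frac1{(1-z)^2(1-z/\mu)}.
\]
Thus $\E\sigma(V_j)=\sum_{k=1}^jk\mu^{k-j}$, and \eqref{work} becomes \eqref{bdry}.

\section{Proof of Lemma \ref{lem3}}\label{appB}
Let $n_0=n$, $n_1$ and $n_2$ count the arrivals, the transmissions and the edge departures, with $n_2$ starting at $-i$. Write the required density as $\xi^{n_0}\nu^{n_1}e^{-(\xi+1)t-\nu u}Q$. Let $Q_k$ denote $Q$ with $n_k$ lowered by one. The busy time grows exactly when $n_0>n_1$, so the forward equations are
\begin{equation}\label{fwd}
(\partial_t+\one_{n_0>n_1}\partial_u)Q=\one_{n_0>n_1,\,n_0\ge2}Q_0+\one_{n_1>n_2,\,n_1\ge1}Q_1+\one_{n_2>-i}Q_2+\one_{n_1=n_2}Q .
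\end{equation}
The boundary conditions are as follows.
\begin{enumerate}
\item If $n_0=n_1$, then $Q=0$ at $u=t$, because the transmitter starts idle.
\item If $n_0>n_1$ and $n_0\ge2$, then $Q=0$ at $u=0$.
\item If $(n_0,n_1,n_2)=(1,0,-j)$, then $Q=e_{i-j}(t)+\one_{j=0}\bar e_{i+1}(t)$ at $u=0$. This describes a first arrival at time $t$, after the edge queue has drained from $i$ to $j$.
\end{enumerate}
Integration along characteristics and induction on $n_0+n_1+n_2$ show that these conditions determine $Q$ uniquely.

Now let $Q$ be the determinant in \eqref{kernel}, defined for all integer indices. Since $\br_n'=\br_{n-1}$, we have $\partial_uQ=Q_0$ and $\partial_tQ=Q_1+Q_2$. Equation \eqref{fwd} then follows from four observations.
\begin{itemize}
\item If $n_1=n_2$, then $Q_1-Q$ is a determinant with equal first and third rows, so $Q_1=Q$.
\item If $(n_0,n_1)=(1,0)$, the second column of $Q_0$ is zero.
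\item If $n_1=0>n_2$, the first and third rows of $Q_1$ are multiples of $(0,0,1)$, so $Q_1=0$.
\item If $n_2=-i$, the third row of $Q_2$ is zero.
\end{itemize}
Condition 1 holds because the first two rows coincide. Condition 2 holds because $\br_{n_0}(0)=0$. In condition 3, the rows are $(1,0,\bar e_{i+1}(t))$, $(0,1,0)$ and $(-\one_{j=0},0,e_{i-j}(t))$, which give the required value.

\section{Proof of Lemma \ref{lem4}}\label{appC}
Let $\hat b(t)$ be the transmitter's busy time and $I(t)$ the local processor's idle time, both in $[-t,0]$. Arrivals do not change $Z=\Lambda-\kappa W$, so
\[
Z(0)=Z(-t)+\kappa\hat b(t)-t+I(t).
\]
At the last local idle instant, $Z(-t)=I(t)=0$. Hence $Z(0)=\sup_t(\kappa\hat b(t)-t)$, which is a function of the past of $J$.

The function $I$ is continuous, tends to infinity, and grows only when $\Lambda(-t)=0$. At those times $Z(-t)=0$. Extend $\phi$ by zero to $(-\infty,0]$. The substitution $z=Z(0)-I(t)$ gives
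\[
\int_0^\infty\one_{\Lambda(-t)=0}\,\phi\big(\kappa\hat b(t)-t\big)\dd t=\int_0^{Z(0)}\phi(z)\dd z .
\]
Multiply by $\one_{J(0)=s}$ and take expectations. On $\{\Lambda(-t)=0,\ N_{\rm e}(-t)=i\}$, the tandem restarts from $(0,i)$. Lemma~\ref{lem3} therefore gives \eqref{benes}.

Since $\phi$ is arbitrary, for almost every $z>0$,
\[
\Pp\big(Z>z,J=(0,j)\big)=\sum_ip_i\int_{z/(\kappa-1)}^\infty k_{ij}(\kappa u-z,u)\dd u .
\]
Let $z\downarrow0$ through such values. Each $k^{(n)}_{ij}$ is continuous and nonnegative, so Fatou's lemma gives
\begin{equation}\label{fatou}
\pi_j-p_j\ge\sum_ip_i(M_{ij}-\one_{i=j}).
\end{equation}
When \eqref{kernel} is summed over $s=(0,j)$, $0\le j\le n+i$, its third row telescopes to $(0,0,e^t)-\br_n(t)$. Hence
\begin{equation}\label{rowsum}
\sum_jk^{(n)}_{ij}(t,u)=(\xi\nu)^ne^{-\xi t-\nu u}e_n(t)e_{n-1}(u)\,(1-u/t),
\end{equation}
and therefore
\[
\sum_jM_{ij}-1=\Big(1-\frac1\kappa\Big)\sum_{n\ge1}\binom{2n-1}{n}\frac{\rl^n}{(1+\rl)^{2n}}=\frac{\rl-\rt}{1-\rl}.
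\]
Both sides of \eqref{fatou} thus sum over $j$ to $\rl-\rt$. Equality must hold for every $j$, which is $\pi=pM$.

Finally, start the Markov process $(\kappa b(t)-t,J(t))$ at $(0,(0,i))$. Let $T_n$ be the sum of the first $n$ transmission times. A visit to $(0,(0,j))$ after exactly $n\ge1$ arrivals can occur only at $t=\kappa T_n$. Condition on $T_n=u$. The normalised transmission times are then uniform on a simplex, so the conditional probability of $n$ arrivals and $J(t)=(0,j)$ is continuous in $0<u<t$. Its product with the density of $T_n$ is $k^{(n)}_{ij}(t,u)$. The visit therefore has probability $\int_0^\infty k^{(n)}_{ij}(\kappa u,u)\dd u$. Summing over $n$ and counting time $0$ shows that $M$ is a Green matrix.

\section{Proof of Theorem \ref{thm1}}\label{appD}
(a) If $\kappa\le1$, each local part finishes no later than the corresponding transmission. The MAoI then does not depend on $\mu$, so we may take $\mu=\nu$. In that case $\Lambda=W$, $p_j=\pi_j$, $y=w$ and $\eta=\nu$. Substituting
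\[
\sum_j\pi_jw^{-j}=\frac{\pi_0w}{w-\xi},\qquad \sum_j\pi_j\sum_{k=1}^jk\nu^{k-j}=\frac\xi{1-\xi}
\]
into \eqref{bdry} gives \eqref{tandem}.

(b) On $\{W=0\}$ we have $\Lambda=Z$. Equation \eqref{benes} with $\phi(z)=e^{-z}$ gives
\[
\E\big[e^{-\Lambda}y^{-N_{\rm e}};W=0\big]=\frac{y\pi_0}{y-\xi}-\sum_ip_im_i .
\]
By Lemma~\ref{lem2}, $\MA$ equals the first two terms of \eqref{main} plus $\sum_ip_iv_i$. By Lemmas~\ref{lem4} and~\ref{lem5}, $\varepsilon_N=\sum_{i>N}p_i(v_i-\theta_iv_S)$. Since $p_i\le\xi^i$,
\[
|\varepsilon_N|\le2\sum_{i>N}\xi^i\max_{k\le i}|v_k| .
\]

The sum \eqref{rowsum} does not depend on $i$, so \eqref{benes} yields $0\le m_k\le\Pp(Z>0,W=0)/(1-\rl)\le\rl/(1-\rl)$. Also $\eta\ge\kappa\mu$, so $\kappa/\eta\le1/\mu$ and $y/\eta\le w/\mu$. For $k\le i$ and $i\ge1$, it follows that
\[
-\frac{1+\xi}{\mu-\xi}\le v_k\le\frac{i^2\max\{1,1/\mu\}^{i-1}}\xi+\frac1\mu ,
\qquad\text{so}\qquad \xi^i|v_k|\le\frac{2i^2\rho^{i-1}}{1-\rho}.
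\]
The bound in \eqref{main} now follows from
\[
\sum_{i>N}i^2\rho^{i-1}\le(N+1)^2\rho^N\sum_{k\ge0}(k+1)^2\rho^k\le\frac{2(N+1)^2\rho^N}{(1-\rho)^3}.
\]

\section{Proof of Theorem \ref{thm2}}\label{appE}
First, $q_t(a;s,s')$ is the probability of $a$ arrivals in $[0,t]$ and $J(t)=s'$, given $J(0)=s$. This is the determinantal law of \cite{rs,dw}, which we verify in our notation. Let $Q$ be the determinant in \eqref{q}, and define $Q_k$ as in Appendix~\ref{appB}.

Differentiating the columns gives $\partial_tQ=Q_0+Q_1+Q_2$. If $n_0=n_1$, then $Q_0-\nu Q$ has two equal columns and vanishes. Likewise, $Q_1=Q$ if $n_1=n_2$. These relations give the forward equations of the tandem.

If $n_j<o_j$ for some $j$, all entries with $k\le j\le l$ have entire integrands, so $Q=0$. Otherwise, at $t=0$, the integrands below the diagonal are $O(z^{-2})$, so $Q=\prod_k\one_{n_k=o_k}$. Induction on the number of events identifies $q_t$ with the stated probability.

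Next, generate the local services by a Poisson clock of rate $\mu$ that is independent of $J$. Call a ring \emph{unused} if it finds $N_{\rm l}=0$. Let $R(t)$ be the number of arrivals minus the number of rings in $(-t,0]$. If the $k$-th most recent unused ring occurs at time $-t$, then $R(t)=N_{\rm l}(0)-(k-1)$. There are infinitely many unused rings. Hence exactly one has $R(t)=r$ if $N_{\rm l}(0)\ge r$, and none does otherwise.

Put $p(s)=\Pp(N_{\rm l}=0,J=s)$. Unused rings in state $s$ occur at rate $\mu p(s)$. Taking expectations and using the Markov property gives
\begin{equation}\label{disc}
\Pp(N_{\rm l}\ge r,\ J=s')=\sum_sp(s)\Gamma^{(r)}_{ss'},\qquad r\ge0 .
\end{equation}
The row sums of $\Gamma^{(r)}$ do not depend on $s$, so by \eqref{disc} they equal $\rl^r/(1-\rl)$. The entry $\Gamma^{(0)}_{ss'}$ is $\mu$ times the expected time that the chain (arrivals minus rings, $J$) spends at $(0,s')$ when started at $(0,s)$. Thus $\Gamma^{(0)}$ is a Green matrix, and \eqref{disc} gives $\pi=p\,\Gamma^{(0)}$.

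By first-step analysis, $c$ in \eqref{rec} is the mean clearing time, and $d(r,s)$ is the mean of \eqref{rep} given $(N_{\rm l},J)=(r,s)$. One more local task raises \eqref{rep} by at most its service time, so $0\le d(r,s)-d(r-1,s)\le1/\mu$. Summation by parts and \eqref{disc} give
\[
\MA=\sum_s\pi(s)d(0,s)+\sum_sp(s)\tilde v_s,\qquad 0\le\tilde v_s\le\frac{\rl}{\mu(1-\rl)^2}.
\]
By Lemma~\ref{lem5}, $\tilde\varepsilon_N=\sum_{s\notin S}p(s)(\tilde v_s-\theta_s\tilde v_S)$. The theorem follows because $\sum_{s\notin S}p(s)\le\sum_{s\notin S}\pi(s)\le\rt^{N+1}+\xi^{N+1}$.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kuang} Q. Kuang, J. Gong, X. Chen, and X. Ma, ``Analysis on computation-intensive status update in mobile edge computing,'' arXiv:2002.06400.
\bibitem{tang} Z. Tang, Z. Sun, N. Yang, and X. Zhou, ``Age of information of multi-user mobile edge computing systems,'' arXiv:2211.00874.
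\bibitem{dong} Y. Dong, H. Xiao, H. Hu, J. Zhang, Q. Chen, and J. Zhang, ``Mean age of information in partial offloading mobile edge computing networks,'' arXiv:2409.16115.
\bibitem{bhati} A. Bhati, S. R. B. Pillai, and R. Vaze, ``On the age of information of a queuing system with heterogeneous servers,'' arXiv:2109.05752.
\bibitem{rossi} L. Rossi, L. Badia, and A. Munari, ``Age of information in queueing systems with merging server streams,'' arXiv:2610.09632.
\bibitem{chiariotti} F. Chiariotti, B. Soret, and P. Popovski, ``On the role of preemption for timing metrics in coded multipath communication,'' arXiv:2302.07562.
\bibitem{fh} L. Flatto and S. Hahn, ``Two parallel queues created by arrivals with two demands I,'' \emph{SIAM J. Appl. Math.}, vol. 44, pp. 1041--1053, 1984.
\bibitem{nt} R. Nelson and A. N. Tantawi, ``Approximate analysis of fork/join synchronization in parallel queues,'' \emph{IEEE Trans. Comput.}, vol. 37, pp. 739--743, 1988.
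\bibitem{badila} E. S. Badila, O. J. Boxma, J. A. C. Resing, and E. M. M. Winands, ``Queues and risk models with simultaneous arrivals,'' arXiv:1211.2193.
\bibitem{benes} V. E. Bene\v{s}, \emph{General Stochastic Processes in the Theory of Queues}. Addison-Wesley, 1963.
\bibitem{vn} J. Virtamo and I. Norros, ``Fluid queue driven by an M/M/1 queue,'' \emph{Queueing Syst.}, vol. 16, pp. 373--386, 1994.
\bibitem{rs} A. R\'akos and G. M. Sch\"utz, ``Bethe ansatz and current distribution for the TASEP with particle-dependent hopping rates,'' \emph{Markov Process. Related Fields}, vol. 12, pp. 323--334, 2006.
\bibitem{dw} A. B. Dieker and J. Warren, ``Series Jackson networks and non-crossing probabilities,'' arXiv:0808.0513.
\bibitem{champati} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals,'' \emph{IEEE Trans. Commun.}, vol. 69, 2021.
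\bibitem{kam} C. Kam, J. P. Molnar, and S. Kompella, ``Age of information for queues in tandem,'' in \emph{Proc. IEEE MILCOM}, 2018.
\end{thebibliography}

\end{document}
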